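\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\into}{{\to}}

\title{Private-Coin Multiparty Equality with Small Error\\ Has the Capacity of Multicast in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed undirected network of point-to-point links, $k$ terminals each hold a value from $\{1,\dots,M\}$ and must decide whether all the values agree. The other nodes are relays. Nodes toss private coins and follow a fixed transmission schedule. For every fixed error probability $0<\eps<2^{1-k}$, we prove that the largest achievable $\log\log M$ per use of the network equals the multicast capacity of the network under network coding. On the complete network with $n\ge3$ nodes, all of them terminals, the optimal total cost for such $\eps$ is
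\[(n-1)\log\log M-\Theta(\log\log\log M)\]
bits, whereas two-way partitions of the nodes give only $\frac n2\log\log M$. On that network the restriction on the error is sharp: for every $\eps>2^{1-n}$ the leading constant is smaller than $n-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the cost of computing, with private randomness, the multiparty equality function (MEQ)
\begin{equation}
EQ(x_1,\dots,x_k)=
\begin{cases}
0&\text{if all the $x_i$ are the same,}\\
1&\text{if two of them differ.}
\end{cases}
\end{equation}
The values $x_i\in[M]=\{1,\dots,M\}$ sit at $k\ge2$ of the $n$ nodes of a network, and each message is seen only by its sender and its receiver. Logarithms are to base 2, and throughout we write
\[\ell=\log\log M .\]

\subsection{Randomized Communication Complexity}

In Yao's two-party model \cite{Yao}, deterministic equality needs $\log M$ bits. With private coins and constant error it needs $(1+o(1))\ell$ bits. One party sends a random seed of $\ell+O(1)$ bits together with a short hash of its input \cite{Newman}; see \cite{LMW} for sharp bounds.

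Information theory knows this problem as \emph{identification}. Ahlswede and Dueck \cite{AD} found that the largest achievable $\log\log M$ per use of a memoryless channel is its Shannon capacity. Han and Verd\'u \cite{HV} proved a general converse by replacing the sender's distribution with a small sample. The role of the common seed is studied in \cite{AC}. For two parties, then, the capacity for checking equals the capacity for sending. We ask whether this remains true in a network.

\subsection{Multiparty Communication Complexity}

Liang and Vaidya \cite{LV} studied deterministic MEQ on the complete point-to-point network with $k=n$. Sending all inputs to one node costs $(n-1)\log M$ bits, and two-way partitions of the nodes give the lower bound $\frac n2\log M$. They showed that neither bound is exact for $n=3$, and concluded that tight bounds call for techniques that go beyond partitions.

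For long inputs, however, the partition bound has the right leading term. Protocols built from Ruzsa--Szemer\'edi graphs \cite{AMS} attain it on complete networks, and Alon, Efremenko and Sudakov \cite{AES} attain it on every Hamiltonian network. Their paper also recounts the contributions of Brody and H{\aa}stad. So, deterministically, checking a value on a large complete network costs about half as much as distributing it.

For randomized protocols, Chattopadhyay, Radhakrishnan and Rudra \cite{CRR} give topology-dependent bounds that do not track leading constants. Fischer, Oshman and Zwick \cite{FOZ} treat private-coin equality when every party sends one message to a referee. Draisma, Kushilevitz and Weinreb \cite{DKW} show that partitions can be very weak for some non-explicit functions. To our knowledge, the leading constant for private-coin MEQ with point-to-point links was unknown even for three nodes.

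\subsection{Results and Method}

We determine this constant on every undirected network, with or without relays, for fixed-schedule protocols with fixed error $0<\eps<2^{1-k}$. The answer is given by the multicast capacity. Thus the deterministic saving disappears, and two-way partitions are off by a factor of $2-2/n$ on the complete network. Distributing a seed is still not exactly optimal: a random walk around a cycle saves a term of order $\log\ell$, and this order is the best possible for such $\eps$. The precise statements are in Section~\ref{sec:goal}.

The main work is the lower bound, which has two parts. First, in a typical execution the terminals split into at least two groups whose views are only weakly dependent, where ``weakly'' is measured by the multicast capacity. Second, all the groups but one can be replaced by short, independently drawn lists of sample views. Combinations of entries from different lists stand in for a much longer list of joint views, and this is the gain over a two-way partition. The result is a two-party simultaneous-message protocol for equality, for which lower bounds are known \cite{NS,BK}.

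Several ideas are borrowed. The measure of dependence is a pointwise form of the partition expression from secret key agreement \cite{CN}. Chan \cite{Chan} related that expression to undirected network coding, and it is used for clustering in \cite{Cluster}. The sampling step descends from channel resolvability \cite{HV} and its multiple-access version \cite{Steinberg}.

\section{Models}\label{sec:model}

\subsection{Communication Model}

The network is a connected undirected graph $G=(V,E)$ with $V=[n]$. A set $K\subseteq V$ of $k\ge2$ \emph{terminals}, which includes node 1, holds the inputs. The other nodes are \emph{relays} and have no input. Links are noiseless and private, and can be used in both directions. Every node has an unlimited supply of its own coins. No coins are shared in advance.

\subsection{Protocol}

As in \cite{LV}, a protocol has a fixed finite schedule. In step $l$, node $T_l$ sends a symbol from a finite alphabet $\Sigma_l$ to its neighbor $R_l$. The number of steps is unrestricted. The \emph{view} of a node consists of the symbols it has sent and received. The sender draws its symbol from a distribution that depends on its input and its current view. This covers nodes that keep a private random tape, because the conditional law of the tape, given everything sent so far, depends only on the node's input and view.

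Let $y_{uv}$ be the sum of $\log|\Sigma_l|$ over the steps from $u$ to $v$. The \emph{load} on link $uv$ and the \emph{cost} of the protocol are
\begin{equation}
c_{uv}=y_{uv}+y_{vu},\qquad C=\sum_{uv\in E}c_{uv}.
\end{equation}
Pairs that are not links have load 0. For $X\subseteq V$ we write $y(\into X)=\sum_{u\notin X,\,v\in X}y_{uv}$.

\section{Problem Definitions}\label{sec:problem}

\subsection{Randomized MEQ}

At the end, each node may raise a flag. The execution \emph{accepts} if no flag is raised. For $0<\eps<1/2$, an \emph{$\eps$-protocol} accepts with probability at least $1-\eps$ when all inputs agree, and with probability at most $\eps$ on every other input vector. This is the ``anyone detects'' version of \cite{LV}. With $2(n-1)$ more bits along a spanning tree, every node learns the verdict, so our results also hold when a designated node must announce it.

\subsection{Multicast}

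Let $c$ assign nonnegative weights to pairs of nodes. A \emph{split} of $c$ is a vector $y\ge0$ with $y_{uv}+y_{vu}=c_{uv}$. The \emph{multicast capacity} is
\begin{equation}\label{eq:chi}
\chi(c)=\max_{\text{splits }y}\ \min\{\,y(\into X):\ 1\notin X,\ X\cap K\ne\emptyset\,\};
\end{equation}
see \cite{LLL}. The name comes from the network coding theorem \cite{ACLY}, applied to the best split: for every $R<\chi(c)$ and all large $t$, a deterministic protocol with loads at most $tc$ delivers $\lfloor tR\rfloor$ bits from node 1 to all terminals.

The function $\chi$ is monotone and homogeneous, and adding a total of $\Delta$ to the weights raises it by at most $\Delta$. Let
\[
b(G,K)=\min\Big\{\sum_{e\in E}c_e:\ c\text{ is supported on }E,\ \chi(c)\ge1\Big\}.
\]
This is the value of the bidirected cut relaxation of the Steiner tree problem; see \cite{AgC} for its role in network coding. A spanning tree shows that $b(G,K)\le n-1$. When $K=V$, the sets $X=\{v\}$ with $v\ne1$ show that $b(G,V)=n-1$.

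\subsection{Goal}\label{sec:goal}

We want to find two quantities. The first is $M_\eps(c)$, the largest $M$ for which there is an $\eps$-protocol with loads at most $c$. The second is $R_\eps(G,K,M)$, the least cost of an $\eps$-protocol. We write $R_\eps(n,M)$ when $G$ is complete and $K=V$. The network and $\eps$ are fixed, and unless stated otherwise the constants in $O(\cdot)$ depend only on $n$ and $\eps$.

\begin{theorem}\label{thm:main}
Let $0<\eps<2^{1-k}$ and $M\ge2$. Every $\eps$-protocol with loads $c$ and cost $C$ satisfies
\[\log\log M\le\chi(c)+2\log(C+2)+O(1).\]
\end{theorem}

\begin{theorem}\label{thm:capacity}
Let $0<\eps<2^{1-k}$. For every network, every terminal set, and all positive link capacities $c$,
\[
\lim_{t\to\infty}\frac{\log\log M_\eps(tc)}{t}=\chi(c)
\qquad\text{and}\qquad
\lim_{M\to\infty}\frac{R_\eps(G,K,M)}{\log\log M}=b(G,K).
\]
\end{theorem}

\begin{theorem}\label{thm:complete}
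Let $n\ge3$ and $0<\eps<2^{1-n}$. If $G$ is Hamiltonian, in particular if it is complete, then as $M\to\infty$,
\[
(n-1)(\ell-2\log\ell)-O(1)\ \le\ R_\eps(G,V,M)\ \le\ (n-1)(\ell-\log\ell)+O(1).
\]
\end{theorem}

Larger error probabilities are discussed in Section~\ref{sec:error}.

\section{Upper Bound by Multicasting a Seed}\label{sec:upper}

We use the standard hash family. For $m\ge\ell+O(1)$ there are functions $f_s:[M]\to[\lceil2/\eps\rceil]$, indexed by $s\in\{0,1\}^m$, such that any two distinct inputs collide for at most an $\eps$ fraction of the seeds $s$. Indeed, by Hoeffding's inequality, random functions fail with probability at most $M^2\exp(-2^m\eps^2/2)<1$.

Node 1 picks a random seed $s$ and multicasts it by network coding. It then sends $f_s(x_1)$ along a spanning tree, which takes $O(1)$ bits. Terminal $v$ raises a flag if $f_s(x_v)\neq f_s(x_1)$. This is an $\eps$-protocol, so
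\begin{equation}\label{eq:upper}
\log\log M_\eps(tc)\ge t\chi(c)-o(t),\qquad R_\eps(G,K,M)\le(b(G,K)+o(1))\,\ell .
\end{equation}

\section{The Lower Bound from Two-Way Partitions}\label{sec:loose}

If a cut has terminals on both sides, then the two sides solve two-party equality. The load across the cut is therefore at least $(1-o(1))\ell$. For $K=V$, summing over the cuts that isolate one node gives $C\ge(\frac n2-o(1))\ell$.

Nothing more follows from such constraints. A cycle with load $\ell/2+O(1)$ on each link leaves room for a two-party protocol across every cut. To reach $(n-1)\ell$ we must look at the views of many nodes together.

\section{Structure of the Views}\label{sec:views}

Fix a protocol. A \emph{transcript} $\tau$ lists the symbols of all steps, so there are $2^C$ transcripts. Let $Z_v$ be the final view of node $v$, and let $Z_U=(Z_v)_{v\in U}$. A tuple $z_U$ of views is \emph{consistent} if some transcript $\tau$ has $\tau_U=z_U$. Let $P_x$ denote probability when all terminals hold $x$, and write $P_x(z_U)$ for $P_x[Z_U=z_U]$. It is 0 for inconsistent tuples.

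Let $a^x(z_v)$ be the product, over the steps in which $v$ sends, of the probability that $v$ sends the symbol recorded in $z_v$, given input $x$ and the earlier part of $z_v$. For a relay this does not depend on $x$. Put
\[
a^x(z_U)=\prod_{v\in U}a^x(z_v),\qquad
e^x(z_U)=\sum_{\tau:\ \tau_U=z_U}\ \prod_{v\notin U}a^x(\tau_v).
\]
If the terminals in $U$ hold $x'$ and the other terminals hold $x$, then
\begin{equation}\label{eq:factor}
\Pr[Z_U=z_U]=a^{x'}(z_U)\,e^x(z_U).
\end{equation}
Both factors lie in $[0,1]$. For the second, note that if $z_U$ is consistent, then $e^x(z_U)$ is the probability of $Z_U=z_U$ when the nodes of $U$ blindly send the symbols recorded in $z_U$. Also,
\begin{equation}\label{eq:sum}
\sum_{z_U\text{ consistent}}a^x(z_U)=2^{y(\into U)}.
\end{equation}
To see this, sum over the symbols in reverse order of time. A step whose sender is in $U$ contributes a factor 1, and a step that enters $U$ contributes $|\Sigma_l|$.

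\subsection{Dependence among the Views is Limited by Multicast}

For an execution under $P_x$, define
\[h(U)=-\log P_x(Z_U),\qquad r_v=-\log a^x(Z_v).\]
For any vector $r$ indexed by nodes we write $r(U)=\sum_{v\in U}r_v$. Then $h(\emptyset)=0$ and $h(V)=r(V)$. The next lemma says that $h$ usually behaves like an entropy function, after a bounded correction.

\begin{lemma}\label{lm:typical}
Let $0<\delta<1$ and $t=2n+1+\log(1/\delta)$. Put $\hat h(U)=h(U)+t|U|(n-|U|)$, and $\hat y_{uv}=y_{uv}+2t$ for all $u\ne v$. With $P_x$-probability at least $1-\delta$, the function $\hat h$ is submodular and
\begin{equation}\label{eq:inflow}
\hat h(X)-r(X)\le\hat y(\into X)\qquad\text{for all }X\subseteq V.
\end{equation}
\end{lemma}

We call such an execution \emph{typical}.

\begin{proof}
For $U,W\subseteq V$, the ratio $P_x(Z_U)P_x(Z_W)/\big(P_x(Z_{U\cup W})P_x(Z_{U\cap W})\big)$ has expectation at most 1. By Markov's inequality,
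\[h(U)+h(W)\ge h(U\cup W)+h(U\cap W)-t\]
fails with probability at most $2^{-t}$. By \eqref{eq:factor}, $h(X)-r(X)=-\log e^x(Z_X)$. By \eqref{eq:factor} and \eqref{eq:sum}, this exceeds $y(\into X)+t$ with probability at most $2^{-t}$. The total probability of these exceptions is at most $(4^n+2^n)2^{-t}\le\delta$. Assume that none occurs.

Let $d(U)=|U|(n-|U|)$. Then
\[d(U)+d(W)-d(U\cup W)-d(U\cap W)=2\,|U\setminus W|\,|W\setminus U|.\]
This gives the submodular inequality for $\hat h$ when neither of $U,W$ contains the other, and otherwise that inequality is an identity. For $X\ne\emptyset,V$, inequality \eqref{eq:inflow} follows from $t+t\,d(X)\le2t\,d(X)$. For $X=\emptyset$ and $X=V$ both sides are 0.
\end{proof}

We now show that strong dependence among the terminals' views would let us redirect the loads into a good multicast network. The proof uses two standard devices, Dilworth truncation and orientation with prescribed in-degrees \cite{Frank}.

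\begin{lemma}\label{lm:orient}
In a typical execution, some partition $\Pi$ of $K$ into at least two blocks satisfies
\[\sum_{B\in\Pi}\hat h(B)-\hat h(K)\le(|\Pi|-1)\big(\chi(c)+2tn^2\big).\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the minimum of $\big(\sum_{B\in\Pi}\hat h(B)-\hat h(K)\big)/(|\Pi|-1)$ over these partitions. Submodularity gives $\sigma\ge0$. Put $\hat c_{uv}=\hat y_{uv}+\hat y_{vu}$. Since $\chi(\hat c)\le\chi(c)+2tn^2$, it suffices to prove $\chi(\hat c)\ge\sigma$.

Choose $p\in\mathbb R^K$ to maximize $p(K)$ subject to $p(B)\le\hat h(B)-\sigma$ for all nonempty $B\subseteq K$. Every terminal lies in a tight set. By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets form a partition $\Pi$ of $K$, and
\[p(K)=\sum_{B\in\Pi}(\hat h(B)-\sigma)\ge\hat h(K)-\sigma\]
by the definition of $\sigma$. Hence $p(K)=\hat h(K)-\sigma$.

Now increase $p_1$ by $\sigma$. List the relays as $v_1,v_2,\dots$ and set
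\[p_{v_j}=\hat h(K\cup\{v_1,\dots,v_j\})-\hat h(K\cup\{v_1,\dots,v_{j-1}\}).\]
Then $p(V)=\hat h(V)=r(V)$. By \eqref{eq:inflow} and submodularity, every $X\subseteq V$ satisfies
\[
g(X):=\hat y(\into X)+r(X)-p(X)\ \ge\ \hat h(X)-p(X)\ \ge\ \hat h(X\cap K)-p(X\cap K).
\]
Thus $g(X)\ge0$ always, $g(V)=0$, and $g(X)\ge\sigma$ if $X$ contains a terminal but not node 1.

Put $m_v=g(\{v\})$, and let $\hat c[X]$ be the total weight of the pairs inside $X$. Then $m(X)-\hat c[X]=g(X)$. So $m(X)\ge\hat c[X]$ for all $X$, with equality for $X=V$. By the fractional form of Hall's theorem, each weight $\hat c_{uv}$ can be divided between $u$ and $v$ so that every node $v$ receives $m_v$ in total. Directing each share towards the node that receives it gives a split $y'$ of $\hat c$ with $y'(\into X)=m(X)-\hat c[X]=g(X)$. By \eqref{eq:chi}, $\chi(\hat c)\ge\sigma$.
\end{proof}

\subsection{Separated Partitions}

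Fix a threshold $\gamma\ge0$, an input $x$, a nonempty set $A\subseteq K$, and a tuple of views $z_A$, consistent or not. A partition of $A$ is \emph{separated} if every nonempty $U\subseteq A$ satisfies
\begin{equation}\label{eq:sep}
P_x(z_U)\le2^{(s-1)\gamma}\prod_{j=1}^sP_x(z_{U_j}),
\end{equation}
where $U_1,\dots,U_s$ are the nonempty intersections of $U$ with the blocks. The partition $\{A\}$ is always separated. If it is the only one, we call $z_A$ \emph{indecomposable}.

\begin{lemma}\label{lm:finest}
There is exactly one separated partition of $A$ such that $z_B$ is indecomposable for each block $B$. It refines every separated partition of $A$.
\end{lemma}

We denote this partition by $\Pi_x(z_A)$.

\begin{proof}
If one block of a separated partition is replaced by a separated partition of that block, the result is separated: apply \eqref{eq:sep} twice and add the exponents. Repeating this, starting from $\{A\}$, gives a partition $\Pi$ with the required property.

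The restriction of any separated partition $\Pi'$ to a block $B$ of $\Pi$ is a separated partition of $B$, so it is $\{B\}$. Hence $\Pi$ refines $\Pi'$. Two partitions with the required property refine each other, and so are equal.
\end{proof}

\begin{lemma}\label{lm:minimizer}
In a typical execution, every partition $\Pi$ of $K$ that minimizes $\sum_{B\in\Pi}(\hat h(B)-\gamma)$ is separated for $Z_K$.
\end{lemma}

\begin{proof}
Let $U$ meet the blocks $B_1,\dots,B_s$ in $U_1,\dots,U_s$, and let $W=B_1\cup\dots\cup B_s$. Then
\[
\sum_j\hat h(B_j)-(s-1)\gamma\ \le\ \hat h(W)\ \le\ \hat h(U)+\sum_j\big(\hat h(B_j)-\hat h(U_j)\big).
\]
The first inequality holds because merging these blocks does not lower the objective. The second is submodularity, applied as the $B_j$ are added to $U$ one at a time. So $\sum_j\hat h(U_j)-\hat h(U)\le(s-1)\gamma$. The correction term $t|U|(n-|U|)$ is subadditive, so the same inequality holds for $h$. This is \eqref{eq:sep}.
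\end{proof}

\section{Lower Bound by Sampling the Views}\label{sec:lower}

We need the product bound for simultaneous-message equality, due to Newman and Szegedy \cite{NS} and Babai and Kimmel \cite{BK}. Appendix~\ref{app:smp} proves the following version, which allows messages of variable length.

\begin{lemma}\label{lm:smp}
For each $x$ in a finite set $\mathcal M$, let $\Phi(x)$ and $W(x)$ be random messages. Suppose that their expected lengths, in prefix-free encodings that do not depend on $x$, are at most $\alpha\ge1$ and $\beta\ge1$ respectively. Let $\psi$ take values in $[0,1]$, and let $\eta>0$. Suppose that, with the two messages drawn independently,
\[\E\,\psi(\Phi(x),W(x))\ge\eps+\eta,\qquad \E\,\psi(\Phi(x),W(x'))\le\eps\quad(x\ne x')\]
for all $x,x'\in\mathcal M$. Then $\log|\mathcal M|=O(\alpha\beta/\eta^3)$, with an absolute constant.
\end{lemma}

The next lemma is the central step. It says that when $\ell$ is well above $\gamma$, the protocol cannot compare a block of $\Pi_x(Z_K)$ with the other terminals.

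\begin{lemma}\label{lm:reduction}
Consider an $\eps$-protocol of cost $C$ in which every node's view contains the verdict. Let $\gamma\ge0$ and $\eta>0$. Suppose that for each $x\in[M]$ there is a nonempty proper subset $B$ of $K$ with
\begin{equation}\label{eq:block}
P_x\big[\text{accept, and $B$ is a block of }\Pi_x(Z_K)\big]\ge\eps+2\eta .
\end{equation}
Then $\log\log M\le\gamma+2\log(C+\gamma+2)+O(1)$, where the constant depends only on $k$ and $\eta$.
\end{lemma}

\begin{proof}
One set $B$ serves all $x$ in a set $\mathcal M$ of size at least $M/2^k$. Fix it, and put
\[\bar B=K\setminus B,\qquad \delta=\frac{\eta}{k+1},\qquad N=\big\lceil2^{\gamma+k}k^{2k}/\delta^2\big\rceil=O(2^\gamma).\]
We write $z$ for a tuple of views of $B$ and $w$ for a tuple of views of $\bar B$. The quantity $\rho(z,w)=e^x(z,w)$ involves only relays, so it does not depend on $x$. We have
\[P_x(z,w)=a^x(z)\,a^x(w)\,\rho(z,w),\qquad e^x(z)=\sum_wa^x(w)\,\rho(z,w).\]

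\medskip\noindent\emph{The messages.}
A \emph{sample} for a nonempty set $A\subseteq K$ is a tuple $u$ drawn from the law of $Z_A$ under $P_x$, together with a weight $\omega(u)$. The weight is the largest integer power of $1+\delta$ that is at most $a^x(u)/P_x(u)$. This ratio lies between 1 and $1/P_x(u)$, and $\E\log(1/P_x(u))\le C$. So a sample has expected length $O(C+1)$, even with the exponent written in unary.

The message $W(x)$ is one sample for $B$. The message $\Phi(x)$ contains the following.
\begin{itemize}
\item For each nonempty $A\subseteq\bar B$, a list of $N$ samples $w_{A,1},\dots,w_{A,N}$. All samples are independent.
\item For each sample, one bit saying whether it is indecomposable.
\item All \emph{conflicts}. A conflict consists of $s\ge2$ disjoint sets $A_1,\dots,A_s\subseteq\bar B$, nonempty subsets $U_j\subseteq A_j$, and indices $i_j\in[N]$, such that the restrictions of the samples $w_{A_j,i_j}$ to the sets $U_j$ together violate \eqref{eq:sep}.
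\end{itemize}
For fixed sets and indices, the $s$ restrictions are independent. A violating tuple $u$ is drawn with probability $\prod_jP_x(u_{U_j})<2^{-(s-1)\gamma}P_x(u)$, so a conflict occurs with probability at most $2^{-(s-1)\gamma}$. Since $N^s2^{-(s-1)\gamma}=O(N)$, the expected number of conflicts is $O(N)$. Each takes $O(\gamma+1)$ bits. The expected lengths of $\Phi(x)$ and $W(x)$ are therefore at most
\begin{equation}\label{eq:lengths}
\alpha=O\big(2^\gamma(C+\gamma+1)\big),\qquad \beta=O(C+1).
\end{equation}

\medskip\noindent\emph{The test.}
For a partition $\Lambda=\{A_1,\dots,A_m\}$ of $\bar B$ and $i\in[N]^m$, let $w_{\Lambda,i}$ be the tuple made of $w_{A_1,i_1},\dots,w_{A_m,i_m}$. By Lemma~\ref{lm:finest}, $\Pi_x(w_{\Lambda,i})=\Lambda$ exactly when these samples are indecomposable and there is no conflict among them. Hence
\[
\tilde e(z)=\sum_\Lambda\frac1{N^{|\Lambda|}}\sum_{i:\ \Pi_x(w_{\Lambda,i})=\Lambda}\rho(z,w_{\Lambda,i})\prod_j\omega(w_{A_j,i_j})
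\]
can be computed from $\Phi(x)$ without knowing $x$. If $W=(z,\omega)$, let
\[
\psi(\Phi,W)=\begin{cases}\min\{1,\ \omega\,\tilde e(z)\}&\text{if $z$ records acceptance,}\\0&\text{otherwise.}\end{cases}
\]

\medskip\noindent\emph{Different inputs.}
A tuple $w$ can be counted in $\tilde e(z)$ under only one partition, namely $\Pi_x(w)$, and the weights are rounded down. So $\E\,\tilde e(z)\le\sum_wa^x(w)\rho(z,w)=e^x(z)$ for every $z$. For $x'\ne x$ this gives
\[\E\,\psi(\Phi(x),W(x'))\le\sum_{z\text{ accepting}}a^{x'}(z)\,e^x(z)\le\eps,\]
because by \eqref{eq:factor} the sum is the acceptance probability when $B$ holds $x'$ and $\bar B$ holds $x$.

\medskip\noindent\emph{Equal inputs.}
Fix $x\in\mathcal M$ and $z$ with $P_x(z)>0$. For $\Lambda=\{A_1,\dots,A_m\}$ and a tuple $w$ whose parts $w_{A_j}$ have positive probability, let
\[
F_\Lambda(w)=\frac{P_x(z,w)}{P_x(z)\prod_jP_x(w_{A_j})}\quad\text{if }\Pi_x(z,w)=\Lambda\cup\{B\},
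\]
and let $F_\Lambda(w)=0$ otherwise. Put $Y_\Lambda=N^{-m}\sum_iF_\Lambda(w_{\Lambda,i})$ and $Y=\sum_\Lambda Y_\Lambda$. Then
\[\E\,Y=q(z):=P_x\big[B\in\Pi_x(Z_K)\ \big|\ Z_B=z\big].\]
By Lemma~\ref{lm:finest}, $\Pi_x(z,w)=\Lambda\cup\{B\}$ implies $\Pi_x(w)=\Lambda$. Each term of $\omega(z)\tilde e(z)$ contains at most $k$ rounded weights, so
\begin{equation}\label{eq:rounding}
\omega(z)\,\tilde e(z)\ge(1+\delta)^{-k}Y\ge(1-k\delta)Y.
\end{equation}

We bound the variance of $Y_\Lambda$. Let the parts of $w$ be independent samples, let $J\subseteq[m]$ be nonempty, and let $w_J$ consist of the parts $w_{A_j}$ with $j\in J$. Summing over the other parts gives
\[
\E[F_\Lambda\mid w_J]\le\frac{P_x(z,w_J)}{P_x(z)\prod_{j\in J}P_x(w_{A_j})}.
\]
If the left side is positive, then $\Lambda\cup\{B\}$ is separated for some extension of $(z,w_J)$, and \eqref{eq:sep} bounds the right side by $2^{|J|\gamma}$. Consequently, if $i$ and $i'$ agree exactly in the coordinates of $J$,
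\[
\E\big[F_\Lambda(w_{\Lambda,i})F_\Lambda(w_{\Lambda,i'})\big]
=\E\big[\E[F_\Lambda\mid w_J]^2\big]\le2^{|J|\gamma}\,\E F_\Lambda\le2^{|J|\gamma}.
\]
Such pairs make up at most an $N^{-|J|}$ fraction of all pairs, and pairs that agree nowhere give independent terms. So
\[\operatorname{Var}Y_\Lambda\le\sum_{J\ne\emptyset}(2^\gamma/N)^{|J|}\le2^{k+\gamma}/N\le(\delta/k^k)^2.\]
There are at most $k^k$ partitions $\Lambda$, hence $\E|Y-q(z)|\le\delta$.

By \eqref{eq:rounding} and $q(z)\le1$, we have $\min\{1,\omega(z)\tilde e(z)\}\ge q(z)-|Y-q(z)|-k\delta$. We take expectations and sum over accepting $z$ with weights $P_x(z)$. By \eqref{eq:block},
\[\E\,\psi(\Phi(x),W(x))\ge\eps+2\eta-(k+1)\delta=\eps+\eta .\]
Lemma~\ref{lm:smp} and \eqref{eq:lengths} now give $\log M\le k+\log|\mathcal M|=O\big(2^\gamma(C+\gamma+2)^2\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Append the $2(n-1)$ bits that bring the verdict into every view. This changes $C$ and $\chi(c)$ by $O(1)$. The assumption $\eps<2^{1-k}$ says exactly that
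\[3\eta:=\frac{1-\eps}{2^{k-1}-1}-\eps>0 .\]
Apply Lemma~\ref{lm:typical} with $\delta=\eta$, and put $\gamma=\chi(c)+2tn^2$. Then $\gamma\le C+O(1)$.

In a typical execution, Lemma~\ref{lm:orient} gives a partition with at least two blocks for which $\sum_B(\hat h(B)-\gamma)\le\hat h(K)-\gamma$. So some minimizer of this sum has at least two blocks. By Lemmas~\ref{lm:minimizer} and~\ref{lm:finest}, $\Pi_x(Z_K)$ also has at least two blocks.

Under $P_x$, the execution is typical and accepts with probability at least $1-\eps-\eta$. There are $2^k-2$ nonempty proper subsets of $K$. For one of them, the left side of \eqref{eq:block} is therefore at least
\[\frac{2(1-\eps-\eta)}{2^k-2}\ge\eps+2\eta .\]
Lemma~\ref{lm:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity} and of the lower bound in Theorem~\ref{thm:complete}]
For fixed capacities $c$, Theorem~\ref{thm:main} gives $\log\log M_\eps(tc)\le t\chi(c)+o(t)$. Next, write $b=b(G,K)$. By homogeneity, the loads of a protocol of cost $C$ have multicast capacity at most $C/b$. So $\ell\le C/b+2\log(C+2)+O(1)$. Either $C\ge b\ell$ or $\log(C+2)\le\log\ell+O(1)$, and in both cases
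\[C\ge b\,(\ell-2\log\ell)-O(1).\]
Together with \eqref{eq:upper}, this proves Theorem~\ref{thm:capacity}. For $K=V$ we have $b=n-1$, which gives the lower bound in Theorem~\ref{thm:complete}.
\end{proof}

\section{MEQ on a Cycle}\label{sec:walk}

We now prove the upper bound in Theorem~\ref{thm:complete}. The protocol works for every fixed $\eps>0$, uses only the cycle $1,2,\dots,n$, and never rejects equal inputs. It also shows that a term of order $\log C$ is needed in Theorem~\ref{thm:main}.

Let $D$ be the least integer with $D^n\log D\ge4n\log M$, and let $N=\lceil4D^{n-1}/\eps\rceil$. We assume that $M$ is large. A \emph{layer} is a tuple $(\pi_1,\dots,\pi_D)$ of permutations of $[N]$. A \emph{step} through it moves from $u$ to $\pi_d(u)$ for a uniformly random $d$. The transition matrix $A$ of this step is doubly stochastic. Let $J$ be the $N\times N$ matrix with all entries $1/N$, and call the layer \emph{mixing} if $\|A-J\|\le D^{-1/4}$ in operator norm.

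By the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}, a sum of $D$ independent mean-zero $N\times N$ matrices, each of norm at most 1, has norm at least $s$ with probability at most $2N\exp\big(-s^2/(2D+2s/3)\big)$. Taking $s=D^{3/4}$ shows that a uniformly random layer is mixing with probability at least $1/2$.

Each value $x\in[M]$ is assigned mixing layers $g_1^x,\dots,g_{n-1}^x$. The protocol is as follows.
\begin{enumerate}
\item Node 1 picks $u_0\in[N]$ uniformly at random and sends it to node $n$.
\item For $i=1,\dots,n-1$, node $i$ takes a step from $u_{i-1}$ through $g_i^{x_i}$ and sends the result $u_i$ to node $i+1$.
\item Node $n$ raises a flag unless $u_{n-1}$ can be reached from $u_0$ through $g_1^{x_n},\dots,g_{n-1}^{x_n}$.
\end{enumerate}
Equal inputs are always accepted. Since $D^n=\Theta(\log M/\log\log M)$, the cost is
\[n\log N=(n-1)\log D^n+O(1)=(n-1)(\ell-\log\ell)+O(1).\]
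The next lemma therefore completes the proof of Theorem~\ref{thm:complete}.

\begin{lemma}\label{lm:walk}
For $n\ge3$ and large $M$, the layers can be chosen so that every nonconstant input vector is accepted with probability at most $\eps$.
\end{lemma}

\begin{proof}
Choose all layers independently and uniformly among the mixing layers. Fix a nonconstant input vector and an index $i<n$ with $x_i\ne x_n$. Condition on all layers except $g_i^{x_i}$.

This fixes the 0/1 matrix $Q$ of the pairs $(u_0,u_{n-1})$ that node $n$ accepts. Its row and column sums are at most $D^{n-1}\le\eps N/4$. Let $A_j$ be the matrix of $g_j^{x_j}$, and put $S=A_1\cdots A_{i-1}$ and $T=A_{i+1}\cdots A_{n-1}$. The matrix $F=S^{\top}QT^{\top}$ is also fixed, and its entries lie in $[0,1]$. If $g_i^{x_i}=(\pi_1,\dots,\pi_D)$, the acceptance probability is
\[\frac1{ND}\sum_{u,d}F(u,\pi_d(u)).\]

Since $n\ge3$, at least one of $S,T$ is a nonempty product, and so is within $D^{-1/4}$ of $J$. Replacing it by $J$ turns $F$ into a matrix $F_0$ with entries at most $\eps/4$. In Frobenius norm, $\|F-F_0\|_F\le D^{-1/4}\|Q\|_F\le D^{-1/4}N$. Hence $H=\{(u,v):F(u,v)>\eps/2\}$ satisfies
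\[|H|\le\frac{16N^2}{\eps^2\sqrt D}.\]

If the acceptance probability exceeds $\eps$, then $(u,\pi_d(u))\in H$ for at least $m=\lceil\eps ND/2\rceil$ pairs $(u,d)$. A uniform permutation takes $j$ prescribed values at $j$ prescribed points with probability at most $(N-j)!/N!\le(e/N)^j$. So for a uniformly random layer this event has probability at most
\[
\binom{D|H|}{m}\Big(\frac eN\Big)^m\le\Big(\frac{32e^2}{\eps^3\sqrt D}\Big)^m\le D^{-m/4}\le M^{-2n},
\]
where we used $m\ge2D^n$. Conditioning on the layer being mixing at most doubles the probability. A union bound over the $M^n$ input vectors finishes the proof.
\end{proof}

\section{About the Error Probability}\label{sec:error}

For two parties the leading constant is the same for all $\eps<1/2$. On the complete network it drops once $\eps$ passes $2^{1-n}$. Even so, for large $n$ an error of $n^{-2}$ is small enough to keep it above the partition bound.

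\begin{theorem}\label{thm:error}
Fix $n\ge3$ and $0<\eps<1/2$, and let $M\to\infty$.
\begin{enumerate}
\item[(a)] If $\eps>2^{1-n}$, then $R_\eps(n,M)\le\frac q{q+1}(n-1)\,\ell+O(1)$, where $q=(n-1)(2^{n-1}-1)$.
\item[(b)] If $\eps\le n^{-j}$ for an integer $1\le j<n$, then $R_\eps(n,M)\ge\big(\frac{j}{j+1}\,n-2-o(1)\big)\,\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Node 1 selects one of the $2^{n-1}-1$ cuts uniformly at random and announces it. The nodes will test equality only within each side of this cut. The schedule must not depend on the selection, and we build it as follows.

For each cut, fix a spanning tree all of whose edges cross that cut, directed away from node 1. For each arc $(u,v)$ of this tree, in top-down order, schedule one \emph{phase}: $u$ sends $m$ bits to $v$, and then each of $u,v$ sends $m$ bits to every other node on its own side. There are $q$ phases in all, and each costs $(n-1)m$ bits.

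In a phase of an unselected cut, $u$ picks a random string and the phase delivers it to everyone. In a phase of the selected cut, $u$ and $v$ each pick a string for their own side. The step from $u$ to $v$ is then free, and it forwards one extra random string that originates at node 1. In the end each side of the selected cut shares a uniform seed of $(q+1)m$ bits.

Let $\delta=\eps-2^{1-n}$ and $m=\ell/(q+1)+O(1)$. Each side compares hashes as in Section~\ref{sec:upper}, with collision probability at most $\delta$, using $O(1)$ bits reserved for every ordered pair of nodes. For a nonconstant input vector, at most one cut has both sides constant. Finally, node 1 raises a flag with probability $2^{1-n}$ regardless of its view. Equal inputs are rejected with probability $2^{1-n}$, and other inputs are accepted with probability at most
\[(1-2^{1-n})\Big(\frac1{2^{n-1}-1}+\delta\Big)\le\eps.\]

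(b) Put $\theta=\frac j{j+1}n-2$. We may assume that $\theta>0$ and that every view contains the verdict. Apply Lemma~\ref{lm:typical} with $\delta=1/12$, and let $\gamma=(C+2tn^2)/\theta$. In a typical execution, let $\Pi$ be a minimizer as in Lemma~\ref{lm:minimizer}. Comparing it with the partition into single nodes, and using submodularity and \eqref{eq:inflow}, we get
\[
(n-|\Pi|)\gamma\le\sum_v\hat h(\{v\})-\sum_{B\in\Pi}\hat h(B)\le\sum_v\big(\hat h(\{v\})-r_v\big)\le C+2tn^2 .
\]
So $\Pi$, and hence $\Pi_x(Z_V)$, has at least $n/(j+1)+2$ blocks. At least two blocks of $\Pi_x(Z_V)$ have size at most $j$, and there are at most $n^j$ nonempty sets of that size. Since $\eps\le1/3$, the execution is typical and accepts with probability at least $7/12$. For some $B$, the left side of \eqref{eq:block} is therefore at least $\frac76n^{-j}\ge\eps+\frac16n^{-j}$. Lemma~\ref{lm:reduction} gives $\ell\le C/\theta+2\log(C+2)+O(1)$, as required.
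\end{proof}

\section{Conclusion}

For fixed-schedule private-coin protocols with error below $2^{1-k}$, the capacity of an undirected network for testing equality is its multicast capacity. This extends the two-party identity between identification and transmission to noiseless networks. It also confirms, in the leading term, the contention of \cite{LV} that two-way partitions do not capture point-to-point communication.

Some questions remain open. The coefficient of $\log\ell$ in Theorem~\ref{thm:complete} is determined only within a factor of 2. We do not know the leading constant in general for $\eps\ge2^{1-k}$. We have also not determined the capacity when the links have prescribed directions, or when the schedule may depend on the messages.

\begin{thebibliography}{99}\small

\bibitem{AgC} A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. In \emph{IEEE Information Theory Workshop}, 2004.

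\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. \emph{IEEE Trans. Inform. Theory}, 46(4), 2000.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar. Common randomness in information theory and cryptography, Part II: CR capacity. \emph{IEEE Trans. Inform. Theory}, 44(1), 1998.

\bibitem{AD} R. Ahlswede and G. Dueck. Identification via channels. \emph{IEEE Trans. Inform. Theory}, 35(1), 1989.

\bibitem{AES} N. Alon, K. Efremenko, and B. Sudakov. Testing equality in communication graphs. \emph{IEEE Trans. Inform. Theory}, 63(11), 2017.

\bibitem{AMS} N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.}, 15(5), 2013.

\bibitem{BK} L. Babai and P. G. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. In \emph{IEEE Conference on Computational Complexity}, 1997.

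\bibitem{Chan} C. Chan. The hidden flow of information. In \emph{ISIT}, 2011.

\bibitem{Cluster} C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: a mathematical theory for data clustering. \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, 2(1), 2016.

\bibitem{CRR} A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. In \emph{FOCS}, 2014.

\bibitem{CN} I. Csisz\'ar and P. Narayan. Secrecy capacities for multiple terminals. \emph{IEEE Trans. Inform. Theory}, 50(12), 2004.

\bibitem{DKW} J. Draisma, E. Kushilevitz, and E. Weinreb. Partition arguments in multiparty communication complexity. In \emph{ICALP}, 2009. arXiv:0909.5684.

\bibitem{FOZ} O. Fischer, R. Oshman, and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. In \emph{SIROCCO}, 2016.

\bibitem{Frank} A. Frank. \emph{Connections in Combinatorial Optimization}. Oxford University Press, 2011.

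\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39(3), 1993.

\bibitem{LMW} O. Lalonde, N. S. Mande, and R. de Wolf. Tight bounds for the randomized and quantum communication complexities of equality with small error. arXiv:2107.11806.

\bibitem{LLL} Z. Li, B. Li, and L. C. Lau. A constant bound on throughput improvement of multicast network coding in undirected networks. \emph{IEEE Trans. Inform. Theory}, 55(3), 2009.

\bibitem{LV} G. Liang and N. Vaidya. Multiparty equality function computation in networks with point-to-point links. arXiv:1010.5497, 2010.

\bibitem{Newman} I. Newman. Private vs. common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.

\bibitem{NS} I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. In \emph{STOC}, 1996.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

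\bibitem{Steinberg} Y. Steinberg. Resolvability theory for the multiple-access channel. \emph{IEEE Trans. Inform. Theory}, 44(2), 1998.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.

\bibitem{Yao} A. C.-C. Yao. Some complexity questions related to distributive computing. In \emph{STOC}, 1979.

\end{thebibliography}

\appendix

\section{The Simultaneous-Message Bound}\label{app:smp}

We prove Lemma~\ref{lm:smp} by the conditioning argument used in correlation rounding \cite{RT}.

\begin{proof}[Proof of Lemma~\ref{lm:smp}]
Let $X$ be uniform on $\mathcal M$. Given $X$, independently draw one copy $W$ of $W(X)$ and $J=\lceil4\beta/\eta^2\rceil$ copies $\Phi_1,\dots,\Phi_J$ of $\Phi(X)$. The encodings give $H(W)\le\beta$ and $H(\Phi_j)\le\alpha$. By the chain rule,
\[\sum_{j=1}^JI(W;\Phi_j\mid\Phi_{<j})\le\beta,\]
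so some $j$ has $I(W;\Phi_j\mid\Phi_{<j})\le\eta^2/4$.

Given $\Phi_{<j}$, draw $X'$ afresh from the conditional law of $X$, and then draw a fresh copy $W'$ of $W(X')$. Conditionally on $\Phi_{<j}$, the law of $(\Phi_j,W')$ is the product of the marginals of $(\Phi_j,W)$. By Pinsker's inequality and concavity of the square root, the two pairs are within total variation distance $\eta/2$. Given $(X,X')$, the messages $\Phi_j$ and $W'$ are independent and have the laws of $\Phi(X)$ and $W(X')$. Therefore
\[
\eps+\eta\le\E\,\psi(\Phi_j,W)\le\E\,\psi(\Phi_j,W')+\frac\eta2\le\eps+\Pr[X=X']+\frac\eta2 .
\]
So $\Pr[X=X']\ge\eta/2$. By Fano's inequality and data processing,
\[\frac\eta2\log|\mathcal M|-1\le I(X;X')\le H(\Phi_{<j})\le J\alpha,\]
which gives $\log|\mathcal M|=O(\alpha\beta/\eta^3)$.
\end{proof}

\end{document}
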